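\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\def\T{{\rm T}}
\def\cG{\mathcal G}
\def\cD{\mathcal D}
\def\cF{\mathcal F}

\title{\bf Necessary and sufficient conditions for correcting nonignorable nonresponse bias using callback data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Callback data can correct nonignorable nonresponse bias in election surveys.
For covariates that are missing together with the outcome, \citet{li2026} obtained identification from two ingredients: equal odds ratios in the first two calls, and the joint covariate distribution from a census.
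We replace this sufficient condition by a necessary and sufficient one.
The criterion applies to any number of calls and to arbitrary, possibly nonlinear, restrictions on the sequence of odds ratios, the drift of the baseline propensity and the covariate distribution.
It yields a complete list of the weakest identifying restrictions on the odds ratios, a sharp majority rule for the case where the stable calls are unknown, and an exact account of which census tables are needed.
When the log odds ratios have a known positive shape across calls, we also determine exactly when nonignorability makes the census unnecessary.
For a binary outcome and a known covariate distribution, every identifying restriction permits root-$n$ estimation, with an error bound that does not depend on the restriction.
\end{abstract}

\noindent{\it Keywords:} Callback data; Census margins; Identification; Nonresponse bias; Stableness of resistance.

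\section{Introduction}

Election surveys tend to report more voters than official counts do, partly because nonvoters are harder to interview \citep{jackman2019}.
Such nonresponse depends on the missing outcome, so weighting on demographics does not remove the bias.
Callback data, which record the attempt at which each unit answered, carry information about this dependence.
They identify turnout only in combination with an assumption that links the calls.

The usual assumption is that the outcome has the same effect on the odds of responding in different calls.
It appears in the logistic models of \citet{alho1990}, \citet{kim2014}, \citet{qin2014} and \citet{guan2018}, and recently in \citet{wang2026a,wang2026b}.
Other approaches use jointly normal latent variables \citep{peress2010,laffers2026}, or treat the last respondents as representative of the nonrespondents, as in the continuum of resistance (COR) model \citep{lin1995}.
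\citet{miao2025} proved nonparametric identification under stableness of resistance (SOR), that is, equality of the odds ratio functions in the first two calls.
The closest result to ours is Theorem~1 of \citet{li2026}, which allows missing covariates with call-specific effects provided their joint distribution is known.
These results give sufficient conditions.
They leave open which other links between calls would work, and how much of the census is needed.

This article answers both questions with one criterion.
We let the sequence of log odds ratios lie in an arbitrary set, and do the same for the baseline drift and the covariate distribution.
Theorem~\ref{thm:main} shows that identification holds if and only if the first set is an antichain in an explicit order and the other two satisfy a sign condition.
The theorem of \citet{li2026} is one instance.
Our proof starts from the monotonicity that \citet{miao2025} used for two stable calls.
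We show that it holds for all calls without stableness, and that the comparisons it permits can be realized by pairs of distributions with the same observed data.

The criterion has several concrete consequences.
With $K$ calls, it suffices that at least $K/2+1$ of them share an odds ratio, even if one does not know which, and no smaller number suffices.
An unknown linear trend in the log odds ratio destroys identification for every $K$.
One-way census margins can replace the joint table when the baseline drift is additive.
Theorem~\ref{thm:weakest} lists all the weakest identifying restrictions on the odds ratios.
Theorem~\ref{thm:free} gives an exact condition for dispensing with the census under nonignorability, and Theorem~\ref{thm:stable} turns identification into a Lipschitz bound.

\section{The ANES 2020 NRFU study}\label{sec:nrfu}

\citet{li2026} analyzed 3,892 units from the Non-Response Follow-Up (NRFU) to the 2020 American National Election Study (ANES).
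Of these, 1,312 answered the first invitation, 495 answered the second, and 2,085 answered neither.
Five demographic variables are missing for the last group, and their distribution was taken from a census table with 72 cells.
The SOR adjustment lowered estimated turnout from 0.862 to 0.659, against an official 0.664.

The study shows why alternatives to both ingredients are useful.
The invitations were mailed a month or more apart, so the effect of voting on response may have changed between them.
The ANES frame also omits noncitizens, and a full cross-classification is harder to obtain for a specific target population than a few margins are.

\section{Methodology}

\subsection{Model assumptions and identification}

Let $Y$ be the outcome and $X$ the covariates.
Let $R_k=1$ if a unit has responded by call $k$, for $k=1,\ldots,K$ with $K\ge2$, and put $R_0=0$.
We observe $\mathcal O=\{R_KX,R_KY,R_1,\ldots,R_K\}$.
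Knowing $f(\mathcal O)$ is the same as knowing the densities
\[
a_k(x,y)=f(x,y,R_{k-1}=0,R_k=1),\qquad k=1,\ldots,K.
\]
Densities are taken with respect to a fixed $\sigma$-finite product measure $dx\,dy$, and relations between functions hold almost everywhere.
The measure $dy$ is locally finite on a Euclidean space, and its support contains the reference value $0$ and at least one other point.
In the notation of \citet{li2026}, the propensity scores are
\[
\pi_k(x,y)=f(R_k=1\mid R_{k-1}=0,x,y)=\expit\{A_k(x)+\Gamma_k(x,y)\},\qquad \Gamma_k(x,0)=0.
\]
We call $\Gamma=(\Gamma_1,\ldots,\Gamma_K)$ the \emph{resistance profile} and $D=A_2-A_1$ the \emph{baseline drift}.

\begin{assumption}[Regularity]\label{as:reg}
$f(x,y)>0$ and $0<\pi_k(x,y)<1$ for all $k$ and all $(x,y)$, and these functions are continuous in $y$ at $0$.
\end{assumption}

Continuity only serves to make evaluation at the reference value meaningful.
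It is automatic for a categorical outcome.

\begin{assumption}[General restrictions]\label{as:model}
$\Gamma(X,Y)\in\cG$ almost surely, $D\in\cD$, and $f(X)\in\cF$.
Here $\cG$ is a given subset of $\mathbb R^K$ containing $0$, $\cD$ is a given set of measurable functions containing the constants, and $\cF$ is a given nonempty set of positive densities.
\end{assumption}

Thus the model admits ignorable nonresponse and call-specific intercepts, and the three sets are otherwise arbitrary.
The set $\cF$ holds the covariate distributions that agree with the external information.
If a subvector of $X$ is observed for everyone, the only extra information is its marginal distribution, which can be included in $\cF$.
A quantity is \emph{identified} if it takes the same value under any two distributions in the model that have the same $f(\mathcal O)$.

For $\gamma,\gamma'\in\mathbb R^K$, write
\[
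\gamma'\prec\gamma\qquad\text{if}\qquad 0<\gamma_1-\gamma_1'<\gamma_2-\gamma_2'<\cdots<\gamma_K-\gamma_K'.
\]
With $\nabla\gamma=(\gamma_1,\gamma_2-\gamma_1,\ldots,\gamma_K-\gamma_{K-1})$, this says that every coordinate of $\nabla\gamma-\nabla\gamma'$ is positive.

\begin{theorem}\label{thm:main}
In the model defined by Assumptions~\ref{as:reg} and~\ref{as:model}, the full-data distribution $f(X,Y,R_1,\ldots,R_K)$ is identified if and only if both of the following hold.
\begin{itemize}
\item[\rm(C1)] No two elements $\gamma,\gamma'$ of $\cG$ satisfy $\gamma'\prec\gamma$.
\item[\rm(C2)] If $g,g'\in\cF$ and $D,D'\in\cD$ satisfy $\sgn(D-D')=\sgn(g'-g)$ almost everywhere, then $g=g'$.
\end{itemize}
If either condition fails, even the outcome distribution $f(Y)$ is not identified.
\end{theorem}

Section~\ref{s:main} of the Supplementary Material contains the proof.
The idea is that adding unseen nonrespondents to a cell $(x,y)$ lowers its log odds of response in every call, and by more in later calls, when fewer units remain.
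Moving nonrespondents from one outcome to another therefore moves the profile along $\prec$, which (C1) forbids.
Moving them between covariate strata changes $D$ and $f(X)$ in opposite directions, which (C2) forbids.
Sign conditions resembling (C2) govern the injectivity of generalized polynomial maps \citep{muller2016}.

\begin{example}\label{ex:sor}
SOR corresponds to $\cG=\{\gamma:\gamma_1=\gamma_2\}$, which satisfies {\rm(C1)}.
If $f(X)$ is known, {\rm(C2)} is trivial, and we recover Theorem~1 of \citet{li2026}.
If $\cD$ contains only constants, {\rm(C2)} holds for every $\cF$, and we recover the result of \citet{miao2025} for the missing vector $(X,Y)$.
If $\cD$ is unrestricted, taking $D=g'-g$ and $D'=0$ shows that {\rm(C2)} requires $f(X)$ to be known exactly.
\end{example}

For linear $\cG$ and known $f(X)$, Section~\ref{s:cor} shows that positivity of $f(x,y)$ and continuity can be dropped, so the earlier theorem is recovered under its own hypotheses.
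The sufficiency proof also allows $\cG$ to depend on $(x,y)$ and to omit $0$.
It therefore covers sensitivity models such as $\Gamma_2=\Gamma_1+\Delta y$ with $\Delta$ given.

\subsection{Restrictions on resistance}

The following corollaries settle (C1) for several families.
When $f(X)$ is known, each condition is exactly the condition for identification.

\begin{corollary}[Linear restrictions]\label{cor:lin}
A linear subspace $\cG$ satisfies {\rm(C1)} if and only if there is a nonzero $w\in[0,\infty)^K$ with $w^\T\nabla\gamma=0$ for all $\gamma\in\cG$.
A single equation $\sum_kv_k\Gamma_k=0$, with $v\ne0$, satisfies {\rm(C1)} if and only if the tail sums $\sum_{j\ge k}v_j$ are all nonnegative or all nonpositive.
\end{corollary}

Hence stableness in any two calls is enough, adjacent or not.
The restriction $\Gamma_2=\lambda\Gamma_1$, with $\lambda$ known, works if and only if $\lambda\le1$.
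A linear trend in $k$ with unknown slope never works, because it admits both $0$ and $(1,2,\ldots,K)$.

\begin{corollary}[Unknown stable calls]\label{cor:maj}
\leavevmode
\begin{itemize}
\item[\rm(a)] For $1\le m\le K$, the restriction that at least $m$ of $\Gamma_1,\ldots,\Gamma_K$ are equal satisfies {\rm(C1)} if and only if $m\ge K/2+1$.
\item[\rm(b)] For $m\ge0$, the restriction that $\Gamma_k\ne\Gamma_{k-1}$ for at most $m$ indices $k\ge2$ satisfies {\rm(C1)} if and only if $K\ge2m+2$.
\item[\rm(c)] The restriction that the changes $\Gamma_k-\Gamma_{k-1}$, $k=2,\ldots,K$, have median zero satisfies {\rm(C1)}.
\end{itemize}
\end{corollary}

The exceptional calls may differ across $(x,y)$, and the departures may be of any size.
With four calls, for example, turnout remains identified when a political event shifts resistance once, at an unknown time.
Part (a) parallels the majority rule for invalid instruments of \citet{kang2016}.

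All solutions of (C1) can be described at once.
Call $\Phi:\mathbb R^K\to\mathbb R$ an \emph{average} if it is nondecreasing in each coordinate, $\Phi(0)=0$, and $\Phi(z+s\mathbf 1)=\Phi(z)+s$ for all real $s$.
Weighted means and order statistics are examples.

\begin{theorem}\label{thm:weakest}
A set $\cG\ni0$ satisfies {\rm(C1)} if and only if it is contained in $\cG_\Phi=\{\gamma:\Phi(\nabla\gamma)=0\}$ for some average $\Phi$.
Adding any point to a set $\cG_\Phi$ violates {\rm(C1)}.
\end{theorem}

The weakest identifying restrictions are therefore exactly the equations $\Phi(\nabla\Gamma)=0$.
SOR takes $\Phi(z)=z_2$.
The covariate-adjusted COR model is $\Gamma_K=0$ and takes the arithmetic mean.
In particular, the SOR set cannot be enlarged, which gives a precise form to the remark of \citet{li2026} that their assumption is minimal.
The step from antichains to averages is a standard device in vector optimization, where such functions are called topical \citep{gerth1990,rubinov2001}.

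\subsection{Partial census information}

Suppose that $X$ consists of finitely many categorical variables, each with at least two levels.
Write $X_B$ for the subvector indexed by $B$, and let $\mathcal B$ and $\mathcal C$ be nonempty families of index sets.

\begin{corollary}[Census tables]\label{cor:tab}
Let $\cD$ consist of all sums $\sum_{B\in\mathcal B}h_B(x_B)$, and let $\cF$ consist of all positive distributions with given tables $f(X_C)$, $C\in\mathcal C$.
Then {\rm(C2)} holds if and only if every $B\in\mathcal B$ is contained in some $C\in\mathcal C$.
For covariates of any type, {\rm(C2)} holds whenever each $D\in\cD$ has the same finite mean under all members of $\cF$.
\end{corollary}

The census must cover only the interactions that \emph{change} between the first two calls.
Interactions in $A_1$ and $\Gamma$ cost nothing.
In the NRFU study, an additive drift reduces the required demographic information from 71 free proportions to 7.
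Matching additive terms with known margins is the idea behind the additive nonignorable models of \citet{hirano2001} and \citet{sadinle2019}.
Those models restrict a propensity score itself and use external information on the outcome, neither of which is needed here.

\subsection{Identification without census data}

When (C2) fails, the counterexamples in our proof have ignorable nonresponse.
One may therefore hope to do without the census when nonresponse is known to be nonignorable.
Suppose that resistance has a known shape across calls,
\begin{equation}\label{eq:shape}
\Gamma_k(x,y)=b_k\,\tau(x,y),\qquad k=1,\ldots,K,
\end{equation}
where $b_1,\ldots,b_K>0$ are given and $\tau$ is unknown.
Say that $b$ has a \emph{valley} if $b_{k-1}\ge b_k\le b_{k+1}$ for some $1<k<K$.
Call a distribution \emph{nonignorable in every stratum} if $\Pr\{\tau(X,Y)\ne0\mid X\}>0$ almost surely.

\begin{theorem}\label{thm:free}
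Consider the model given by Assumption~\ref{as:reg} and \eqref{eq:shape}, with $A_1,\ldots,A_K$ and $f(X)$ unrestricted.
Suppose that the covariate space can be split into two sets of positive measure.
\begin{itemize}
\item[\rm(a)] If $b$ has a valley, each distribution that is nonignorable in every stratum is the only member of the model with its $f(\mathcal O)$.
\item[\rm(b)] If $b$ has no valley, there are two such distributions with the same $f(\mathcal O)$ and different $f(Y)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{s:free}.
By Theorem~\ref{thm:main}, model \eqref{eq:shape} is identified with a census exactly when $b$ has a step that does not increase.
Without a census, some such step must be followed by one that does not decrease.
Part (a) uses \eqref{eq:shape} only in the three calls forming the valley.

\begin{example}
If $\Gamma_1=\Gamma_2=\Gamma_3$, direct substitution gives
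\[
\frac{a_2(x,y)}{a_3(x,y)}=e^{D(x)}\frac{a_1(x,y)}{a_2(x,y)}+e^{A_2(x)-A_3(x)}-1 .
\]
Under nonignorability, $a_1/a_2$ varies with $y$, so the slope reveals $D(x)$.
A third stable call thus replaces the census, even though the effects of the missing covariates change freely from call to call.
\end{example}

\subsection{Estimation methods}

\subsubsection{Minimum distance estimation}

The next result bounds the effect of errors in the survey and in the census.
Primes refer to a second distribution, and $\|\cdot\|_1$ is the $L^1$ norm.

\begin{theorem}\label{thm:stable}
Let $\cG$ satisfy {\rm(C1)}, and suppose that $Y$ is binary or that $\cG$ is a linear subspace.
Take two distributions satisfying Assumption~\ref{as:reg}, with profiles in $\cG$ and all propensity scores at least $c\in(0,1)$.
Then
\[
\|f(X,Y)-f'(X,Y)\|_1\le\|f(X)-f'(X)\|_1+\frac{2}{c^2}\sum_{k=1}^K\|a_k-a_k'\|_1 .
\]
Already under SOR with two calls, $2/c^2$ cannot be replaced by a constant below $1/c^2$.
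\end{theorem}

The proof is in Section~\ref{s:stable}.
To apply it, let $Y$ be binary, let $X$ have $J$ levels and a known distribution, and take $n$ independent copies of $\mathcal O$ with cell frequencies $\hat a_k$.
Suppose that the true propensity scores are at least $c$.
Among the distributions in the model that obey this bound, choose $f'$ to minimize $\sum_k\|a_k'-\hat a_k\|_1$ to within $1/n$, and let $\hat\theta$ be its turnout.
The triangle inequality gives $\sum_k\|a_k'-a_k\|_1\le2\sum_k\|\hat a_k-a_k\|_1+1/n$.
There are $2JK$ cells, so the Cauchy--Schwarz inequality gives $E\sum_k\|\hat a_k-a_k\|_1\le(2JK/n)^{1/2}$.
A difference of probabilities is at most half the $L^1$ distance, and hence
\[
E|\hat\theta-E(Y)|\le\frac1{c^2}\left\{2\left(\frac{2JK}{n}\right)^{1/2}+\frac1n\right\}.
\]
This holds for every identifying $\cG$.
In Corollary~\ref{cor:maj}, for instance, the exceptional calls need not be well separated from the stable ones.

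\subsubsection{Calibration to census margins}

Let $K=2$, and let $(X,Y)$ take finitely many values.
Suppose that the census supplies $E\{h(X)\}$ for $h$ in a linear space $\mathcal H$ containing the constants.
The unknown masses $u(x,y)=f(x,y,R_2=0)$ must satisfy
\begin{equation}\label{eq:cal}
\sum_{x,y}h(x)\{a_1(x,y)+a_2(x,y)+u(x,y)\}=E\{h(X)\},\qquad h\in\mathcal H.
\end{equation}

\begin{proposition}\label{prop:cal}
Let $a_1,a_2>0$, and suppose that \eqref{eq:cal} has a strictly positive solution.
Then exactly one distribution satisfying Assumption~\ref{as:reg}, $\Gamma_1=\Gamma_2$ and $D\in\mathcal H$ reproduces $a_1$, $a_2$ and the census moments.
Its $u$ minimizes the strictly convex function
\[
Q(u)=\sum_{x,y}\left\{u\log u-(u+a_2)\log(u+a_2)+u\log(a_1/a_2)\right\}
\]
over the nonnegative solutions of \eqref{eq:cal}.
\end{proposition}

This model is therefore just identified, and inserting positive cell frequencies gives an estimator computed by a convex program.
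The construction follows the information projections of \citet{hirano2001} and \citet{sadinle2019}.
Section~\ref{s:stable} gives the proof.

\section{Numerical illustration}

Table~\ref{tbl} describes a constructed population of 330 units with four calls and no covariates.
Its turnout is $180/330=0.545$, and only the first call has an exceptional odds ratio.
Voters make up the same share of the respondents in each of the first two calls.
SOR in those calls therefore concludes that $\Gamma_1=\Gamma_2=0$ and returns $45/70=0.643$, a value compatible with all the observed counts.
The restriction that some three calls share an odds ratio is true here, and by Corollary~\ref{cor:maj}(a) its only solution is $0.545$.

\begin{table}[ht]
\centering
\caption{A population with one exceptional call. Only the total of the last column is observed.}\label{tbl}
\begin{tabular}{lccccc}
\toprule
&Call 1&Call 2&Call 3&Call 4&Never respond\\
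\midrule
Voters&45&45&30&20&40\\
Nonvoters&25&25&20&16&64\\
Odds ratio $e^{\Gamma_k}$&$5/3$&2&2&2&\\
\bottomrule
\end{tabular}
\end{table}

Counting parameters is not a reliable guide to identification.
Take two calls with $a_1(y)=0.05$ and $a_2(y)=0.2$ for $y=0,1$.
If nonresponding voters have mass $0.25$, the profile is $(0,0)$ and turnout is $0.50$.
If they have mass $0.10$, the profile is $(\log2,\log4)$ and turnout is $0.35$.
Both distributions satisfy $\Gamma_2=2\Gamma_1$, a model with as many parameters as SOR.

\section{Discussion}

Stableness of resistance with a complete census is one member of a large family of identifying assumptions, and Theorem~\ref{thm:main} determines that family.
An analyst can guard against unstable calls by making more calls, and can trade census detail for structure in the baseline drift.
The choice among these assumptions still requires subject knowledge, since different ones can fit the same data and disagree about turnout.

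The results have limits.
Theorem~\ref{thm:main} concerns identification throughout a model, and a model that fails the criterion may still be identified at many of its members, as Theorem~\ref{thm:free} shows.
Restrictions that tie the odds ratios to the baseline propensities, or tie them together across strata, fall outside Assumption~\ref{as:model}.
We have not derived limiting distributions or efficiency bounds for the new models.

\begin{thebibliography}{99}
\small
\bibitem[Alho(1990)]{alho1990}
Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. \emph{Biometrika}, 77, 617--624.

\bibitem[Gerth and Weidner(1990)]{gerth1990}
Gerth, C. and Weidner, P. (1990). Nonconvex separation theorems and some applications in vector optimization. \emph{Journal of Optimization Theory and Applications}, 67, 297--320.

\bibitem[Guan et~al.(2018)]{guan2018}
Guan, Z., Leung, D. H. Y. and Qin, J. (2018). Semiparametric maximum likelihood inference for nonignorable nonresponse with callbacks. \emph{Scandinavian Journal of Statistics}, 45, 962--984.

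\bibitem[Hirano et~al.(2001)]{hirano2001}
Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica}, 69, 1645--1659.

\bibitem[Jackman and Spahn(2019)]{jackman2019}
Jackman, S. and Spahn, B. (2019). Why does the American National Election Study overestimate voter turnout? \emph{Political Analysis}, 27, 193--207.

\bibitem[Kang et~al.(2016)]{kang2016}
Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{Journal of the American Statistical Association}, 111, 132--144.

\bibitem[Kim and Im(2014)]{kim2014}
Kim, J. K. and Im, J. (2014). Propensity score adjustment with several follow-ups. \emph{Biometrika}, 101, 439--448.

\bibitem[Laff\'ers et~al.(2026)]{laffers2026}
Laff\'ers, L., Mintal, J. M. and Sut\'oris, I. (2026). Correcting for nonignorable nonresponse bias in ordinal observational survey data. arXiv:2602.07704.

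\bibitem[Li et~al.(2026)]{li2026}
Li, X., Ying, N., Li, K. Q., Shi, X. and Miao, W. (2026). Correcting nonignorable nonresponse bias in turnout estimation using callback data. \emph{Political Analysis}. arXiv:2504.14169.

\bibitem[Lin and Schaeffer(1995)]{lin1995}
Lin, I.-F. and Schaeffer, N. C. (1995). Using survey participants to estimate the impact of nonparticipation. \emph{Public Opinion Quarterly}, 59, 236--258.

\bibitem[Miao et~al.(2025)]{miao2025}
Miao, W., Li, X., Zhang, P. and Sun, B. (2025). A stableness of resistance model for nonresponse adjustment with callback data. \emph{Journal of the Royal Statistical Society, Series B}, 87. arXiv:2112.02822.

\bibitem[M\"uller et~al.(2016)]{muller2016}
M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A. and Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \emph{Foundations of Computational Mathematics}, 16, 69--97.

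\bibitem[Peress(2010)]{peress2010}
Peress, M. (2010). Correcting for survey nonresponse using variable response propensity. \emph{Journal of the American Statistical Association}, 105, 1418--1430.

\bibitem[Qin and Follmann(2014)]{qin2014}
Qin, J. and Follmann, D. A. (2014). Semiparametric maximum likelihood inference by using failed contact attempts to adjust for nonignorable nonresponse. \emph{Biometrika}, 101, 985--991.

\bibitem[Rubinov and Singer(2001)]{rubinov2001}
Rubinov, A. M. and Singer, I. (2001). Topical and sub-topical functions, downward sets and abstract convexity. \emph{Optimization}, 50, 307--351.

\bibitem[Sadinle and Reiter(2019)]{sadinle2019}
Sadinle, M. and Reiter, J. P. (2019). Sequentially additive nonignorable missing data modelling using auxiliary marginal information. \emph{Biometrika}, 106, 889--911.

\bibitem[Wang et~al.(2026a)]{wang2026a}
Wang, X., Wang, C., Yu, T. and Li, P. (2026a). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.

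\bibitem[Wang et~al.(2026b)]{wang2026b}
Wang, X., Yu, T., Wang, C. and Li, P. (2026b). A semiparametric two-sample homogeneity test with nonignorable nonresponse using callback data. arXiv:2604.21735.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{s:pre} collects the identities used throughout, and Section~\ref{s:proofs} gives the proofs.

\section{Distributions with the same observed data}\label{s:pre}

Put $S_k(x,y)=f(x,y,R_k=0)$, so that $S_0=f(x,y)$ and $a_k=S_{k-1}-S_k$.
The odds of response are $o_k=\pi_k/(1-\pi_k)=a_k/S_k$, and $S_{k-1}=S_k(1+o_k)$.
Let $z=\nabla(\log o_1,\ldots,\log o_K)$. Then
\begin{equation}\label{eq:z}
\nabla\Gamma(x,y)=z(x,y)-z(x,0),\qquad D(x)=z_2(x,0).
\end{equation}
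For two distributions, put $t(x,y)=f'(x,y)-f(x,y)$.
At a point where $a_k=a_k'$ for all $k$, we have $S_k'=S_k+t$ and $S_k'S_{k-1}-S_kS_{k-1}'=ta_k$. Therefore
\begin{equation}\label{eq:basic}
\frac{o_k}{o_k'}=1+\frac t{S_k}\quad(k\ge1),\qquad
e^{z_k-z_k'}=\frac{S_k'S_{k-1}}{S_kS_{k-1}'}=1+\frac{t\,o_k}{S_{k-1}'}\quad(k\ge2).
\end{equation}
In particular,
\begin{equation}\label{eq:sign}
\sgn(z_k-z_k')=\sgn t,\qquad k=1,\ldots,K.
\end{equation}

An \emph{array} consists of two rows $S_0(i)>\cdots>S_K(i)>0$, $i=0,1$.
It defines $a_k(i)$ and $o_k(i)$ as above, and a profile $\gamma_k=\log\{o_k(1)/o_k(0)\}$.
Multiplying a row by a positive constant preserves its odds.
A shifted array $S_k'(i)=S_k(i)+t_i$ has the same $a_k(i)$, and by \eqref{eq:basic} its profile is $\gamma'=\gamma-\epsilon$, where
\begin{equation}\label{eq:eps}
\epsilon_k=\log\frac{1+t_1/S_k(1)}{1+t_0/S_k(0)} .
\end{equation}
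Given column $k$, a number $\gamma_k$ and $\lambda>0$, the \emph{backward step}
\begin{equation}\label{eq:back}
S_{k-1}(i)=S_k(i)(1+\lambda e^{i\gamma_k}),\qquad i=0,1,
\end{equation}
gives call $k$ the log odds ratio $\gamma_k$.
The resulting $\epsilon_{k-1}$ is continuous in $\lambda$.
It tends to $\epsilon_k$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$.

Finally, fix a ball $\mathcal Y_0$ around $0$ of finite measure whose complement $\mathcal Y_1$ has positive measure.
Let $q_0$ be the uniform density on $\mathcal Y_0$, and let $q_1$ be a positive density on $\mathcal Y_1$.
For a binary outcome, these are the point masses at $0$ and $1$.

\section{Proof of theorems}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:main}

\emph{Sufficiency.}
Take two distributions in the model with the same $f(\mathcal O)$.
Then $a_k=a_k'$ almost everywhere.
Every neighborhood of $0$ has positive measure, so continuity gives $a_k(x,0)=a_k'(x,0)$ for almost every $x$.
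Thus \eqref{eq:sign} holds at both $(x,y)$ and $(x,0)$ for almost every $(x,y)$.
By \eqref{eq:z},
\[
\nabla\Gamma(x,y)-\nabla\Gamma'(x,y)=(z-z')(x,y)-(z-z')(x,0).
\]
If $\sgn t(x,y)>\sgn t(x,0)$, every coordinate on the right is positive, so $\Gamma'(x,y)\prec\Gamma(x,y)$.
The reverse inequality gives $\Gamma(x,y)\prec\Gamma'(x,y)$.
Hence (C1) alone implies
\begin{equation}\label{eq:prop}
\sgn t(x,y)=\sgn t(x,0)\quad\text{almost everywhere.}
\end{equation}
Integrating over $y$ and using \eqref{eq:sign} with $k=2$, we obtain
\[
\sgn\{f'(x)-f(x)\}=\sgn t(x,0)=\sgn\{D(x)-D'(x)\}.
\]
By (C2), $f'(x)=f(x)$.
Then $t(x,0)=0$, and $t=0$ by \eqref{eq:prop}.
All the $S_k$ agree, so the full-data distributions coincide.

\medskip\noindent
\emph{Necessity of {\rm(C1)}.}
Let $\gamma'\prec\gamma$ in $\cG$, and put $d=\gamma-\gamma'$.
Take $t_1=1$ and $t_0=-1$.
Set $S_K(0)=S_K(1)=s$, where $s>1$ solves $(s+1)/(s-1)=e^{d_K}$.
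Then $\epsilon_K=d_K$.
For $k=K,\ldots,2$ in turn, we have $0<d_{k-1}<d_k$, so the intermediate value theorem provides $\lambda>0$ in \eqref{eq:back} with $\epsilon_{k-1}=d_{k-1}$.
For $k=1$, use $\lambda=1$.
Both arrays $S$ and $S'$ are positive, their profiles are $\gamma$ and $\gamma'$, and they have the same total $Z=S_0(0)+S_0(1)$.

Choose $g\in\cF$ and define
\[
f(x,y,R_k=0)=g(x)q_i(y)S_k(i)/Z,\qquad y\in\mathcal Y_i .
\]
Define $f'$ in the same way from $S'$.
Both distributions satisfy Assumption~\ref{as:reg}.
They have covariate density $g$, constant baseline drifts, and profiles with values in $\{0,\gamma,\gamma'\}\subset\cG$.
Their $a_k$ agree, but the probabilities they give to $Y\in\mathcal Y_1$ differ by $1/Z$.

\medskip\noindent
\emph{Necessity of {\rm(C2)}.}
Let $g,g',D,D'$ violate (C2).
We first construct two distributions of $(X,R_1,\ldots,R_K)$.
Fix $x$, put $t=g'(x)-g(x)$, and suppose that $t\ge0$.
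For $\omega>0$, set
\[
S_0=g(x),\qquad o_1=\omega,\qquad o_2=\omega e^{D(x)},\qquad o_k=1\ \ (k\ge3),
\]
and let $S_k=S_{k-1}/(1+o_k)$ and $S_k'=S_k+t$.
Then $z_2=D(x)$, and \eqref{eq:basic} gives
\[
e^{z_2-z_2'}=1+\frac{t\,\omega e^{D(x)}}{t+g(x)/(1+\omega)} .
\]
If $t>0$, this increases continuously and strictly from $1$ to $\infty$ with $\omega$.
Since $D(x)>D'(x)$, a unique $\omega$ gives $z_2'=D'(x)$.
By monotonicity, this $\omega$ is measurable in $x$.
If $t=0$, then $D(x)=D'(x)$ and we take $\omega=1$.
If $t<0$, we exchange the primed and unprimed quantities in the construction.
The two distributions have the same $a_k$, covariate densities $g$ and $g'$, and drifts $D$ and $D'$.

In both, let $Y$ be independent of the callbacks given $X$.
Give it the conditional density $(q_0+2q_1)/3$ where $g'>g$, and $(2q_0+q_1)/3$ elsewhere.
Then $\Gamma=\Gamma'=0$, so both distributions lie in the model, and they have the same $f(\mathcal O)$.
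The probabilities of $Y\in\mathcal Y_1$ differ by $\frac13\int(g'-g)^+dx>0$. \qed

\subsection{Proof of Corollaries~\ref{cor:lin}--\ref{cor:tab} and Theorem~\ref{thm:weakest}}\label{s:cor}

\emph{Corollary~\ref{cor:lin}.}
For a subspace, (C1) says that $\nabla\cG$ contains no vector with all coordinates positive.
Gordan's theorem of the alternative states that a subspace of $\mathbb R^K$ has this property if and only if it is orthogonal to a nonzero vector with nonnegative coordinates.
This proves the first claim.
The second follows from $\sum_kv_k\gamma_k=\sum_k(\sum_{j\ge k}v_j)(\nabla\gamma)_k$.

We also verify the claim after Example~\ref{ex:sor}.
Suppose only that $f(X)$ is known, that $w^\T z(X,Y)$ is almost surely a function of $X$, and that $0<\pi_k<1$ up to the last call with $w_k>0$.
Two such distributions with the same observed data have the same support $\{a_1>0\}$.
On it, \eqref{eq:sign} gives $\sgn t=\sgn\{w^\T(z-z')\}$, which does not depend on $y$.
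Since $\int t(x,y)\,dy=0$, it follows that $t=0$.

\medskip\noindent
\emph{Corollary~\ref{cor:maj}.}
In (a), if $2m\ge K+2$, any two sets of $m$ calls share at least two calls.
Then $\gamma-\gamma'$ has two equal coordinates and is not strictly increasing.
In (b), $\gamma-\gamma'$ changes at most $2m$ times, which gives the same conclusion when $2m<K-1$.
For the converses, let $\gamma_k=\min(k,r)$ and $\gamma_k'=\gamma_k-k$, so that $\gamma'\prec\gamma$.
Both satisfy the restriction in (a) when $r=m$ and $2m\le K+1$.
Both satisfy the restriction in (b) when $r=m+1$ and $K\le2m+1$.
Part (c) holds because a median strictly increases when all its arguments do.

\medskip\noindent
\emph{Corollary~\ref{cor:tab}.}
If the means agree, then $\int(D-D')(g'-g)\,dx=0$.
Under the sign relation in (C2), the integrand is nonnegative, and it is positive wherever $g\ne g'$.
Hence $g=g'$.
This proves the last claim and the sufficiency in the first.

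Conversely, suppose that some $B\in\mathcal B$ lies in no $C\in\mathcal C$.
Put $h(x)=\prod_{j\in B}h_j(x_j)$, where each $h_j$ is a nonzero function whose values sum to zero.
Forming a $C$-margin sums over some variable in $B$, so every $C$-margin of $h$ vanishes.
For $g\in\cF$ and small $\delta>0$, it follows that $g'=g+\delta h\in\cF$.
Taking $D=h$ and $D'=0$ violates (C2).

\medskip\noindent
\emph{Theorem~\ref{thm:weakest}.}
If $\gamma'\prec\gamma$, then $\nabla\gamma\ge\nabla\gamma'+s\mathbf 1$ coordinatewise for some $s>0$.
Thus $\Phi(\nabla\gamma)>\Phi(\nabla\gamma')$, and every subset of $\cG_\Phi$ satisfies (C1).
Conversely, let $\cG\ni0$ satisfy (C1), and define
\[
\Phi(z)=\sup_{v\in\nabla\cG}\ \min_k\,(z_k-v_k).
\]
Comparison with $0$ shows that each $v\in\nabla\cG$ has a nonnegative coordinate.
Hence $\min_kz_k\le\Phi(z)\le\max_kz_k$.
The function $\Phi$ is also nondecreasing and satisfies $\Phi(z+s\mathbf 1)=\Phi(z)+s$, so it is an average.
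For $z\in\nabla\cG$, the choice $v=z$ gives $\Phi(z)\ge0$, and (C1) gives $\Phi(z)\le0$.
Therefore $\cG\subset\cG_\Phi$.

Finally, for any average $\Phi$ and any $z$ with $\Phi(z)\ne0$, the point $z-\Phi(z)\mathbf 1$ is a zero of $\Phi$.
It lies strictly above $z$ in all coordinates or strictly below $z$ in all coordinates.
Since $\nabla$ is a bijection, no point can be added to $\cG_\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{s:free}

Consider an array and its shift with $t_0=t_1=1$, and put $\sigma_k=\log\{S_k'(1)/S_k'(0)\}$.
The second identity in \eqref{eq:basic} gives, for $k\ge2$,
\begin{equation}\label{eq:step}
\epsilon_k-\epsilon_{k-1}=\log\frac{1+o_k(1)/S_{k-1}'(1)}{1+o_k(0)/S_{k-1}'(0)} .
\end{equation}
From \eqref{eq:eps}, \eqref{eq:step} and $S_{k-1}'=S_k'(1+o_k')$, respectively, we get
\begin{align}
\sgn\epsilon_k&=-\sgn\sigma_k,\label{eq:f1}\\
\sgn(\epsilon_k-\epsilon_{k-1})&=\sgn(\gamma_k-\sigma_{k-1}),\label{eq:f2}\\
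\sgn(\sigma_k-\sigma_{k-1})&=-\sgn\gamma_k'.\label{eq:f3}
\end{align}

\noindent
\emph{Part {\rm(a)}.}
Let $b_{k-1}\ge b_k\le b_{k+1}$.
Let $f$ be nonignorable in every stratum, and let $f'$ be any member of the model with the same observed data.
The line spanned by $b$ satisfies (C1), so \eqref{eq:prop} holds.
It remains to show that $t(x,0)=0$ for almost every $x$.

Suppose not.
Then we can choose $(x,y)$, outside the exceptional null sets, such that $\tau(x,y)\ne0$ and such that $t(x,0)$ and $t(x,y)$ are nonzero with the same sign.
The cells $(x,0)$ and $(x,y)$ form an array and its shift.
After exchanging the two distributions if necessary and rescaling each row, we have $t_0=t_1=1$.
The profiles are $\gamma=\tau b$ and $\gamma'=\tau'b$ for numbers $\tau,\tau'$ that are not both zero, and $\epsilon=(\tau-\tau')b$.
Exchanging the rows negates both numbers, so we may assume $\tau\ge\tau'$.

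If $\tau=\tau'$, then $\sigma_{k-1}=\sigma_k=0$ by \eqref{eq:f1}.
Equation \eqref{eq:f3} then gives $\tau=\tau'=0$, a contradiction.

If $\tau>\tau'$, then $\epsilon_{k-1}>0$ and $\epsilon_{k-1}\ge\epsilon_k\le\epsilon_{k+1}$.
By \eqref{eq:f1} and \eqref{eq:f2}, $\gamma_k\le\sigma_{k-1}<0$.
Thus $\tau'<\tau<0$, and \eqref{eq:f3} gives $\sigma_k>\sigma_{k-1}$.
Applying \eqref{eq:f2} at $k+1$ yields
\[
\gamma_{k+1}\ge\sigma_k>\sigma_{k-1}\ge\gamma_k .
\]
But $\tau<0$ and $b_{k+1}\ge b_k$ imply $\gamma_{k+1}\le\gamma_k$, again a contradiction.

\medskip\noindent
\emph{Part {\rm(b)}.}
Without a valley, a step of $b$ that does not increase can be followed only by strict decreases.
Hence there is an index $p$ with
\[
b_1<\cdots<b_{p-1}\le b_p>b_{p+1}>\cdots>b_K,
\]
where either side of $b_p$ may be empty.
Put $\beta=\min_kb_k$, $\kappa=\beta/(3b_p)$ and $\gamma=-b$.
We construct an array with profile $\gamma$ and $\epsilon=\kappa b$ for $t_0=t_1=1$.
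Its shift then has profile $\gamma'=-(1+\kappa)b$.

Start with column $p$.
The equation $1+1/S_p(1)=e^{\kappa b_p}\{1+1/S_p(0)\}$ has positive solutions with both entries arbitrarily small, and hence with $\sigma_p$ arbitrarily close to $0$.
Choose one with $\sigma_p>-\beta/2$. Then
\begin{equation}\label{eq:room}
\gamma_k-\sigma_p<-\beta/2<-\kappa b_p\qquad\text{for all }k.
\end{equation}

Next take $k>p$, and assume inductively that $\epsilon_{k-1}=\kappa b_{k-1}$ and $\sigma_{k-1}\ge\sigma_p$.
Set $o_k(i)=\lambda e^{i\gamma_k}$ and $S_k(i)=S_{k-1}(i)/\{1+o_k(i)\}$.
As $\lambda$ runs from $0$ to $\infty$, the right side of \eqref{eq:step} moves continuously from $0$ to $\gamma_k-\sigma_{k-1}$.
By \eqref{eq:room}, this limit is below $-\kappa b_p$.
Some $\lambda>0$ therefore gives the value $\kappa(b_k-b_{k-1})\in(-\kappa b_p,0)$.
Then $\epsilon_k=\kappa b_k$ and $\gamma_k'<0$, so $\sigma_k>\sigma_{k-1}$ by \eqref{eq:f3}.
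This continues the induction.

For $k=p,\ldots,2$, use the backward step \eqref{eq:back}.
If $b_{k-1}<b_k$, the intermediate value theorem gives $\epsilon_{k-1}=\kappa b_{k-1}$.
The only other case is $k=p$ with $b_{p-1}=b_p$.
For small $\lambda>0$, $\sigma_{p-1}$ is close to $\sigma_p$, so \eqref{eq:f2} and \eqref{eq:room} give $\epsilon_{p-1}>\epsilon_p$.
Since $\epsilon_{p-1}\to0<\epsilon_p$ as $\lambda\to\infty$, some $\lambda>0$ gives $\epsilon_{p-1}=\epsilon_p$.
A last backward step at $k=1$, with $\lambda=1$, completes the array.

Split the covariate space into $\mathcal X_1$ and $\mathcal X_2$, carrying positive densities $g_1$ and $g_2$.
For $y\in\mathcal Y_i$, define
\[
f(x,y,R_k=0)\propto
\begin{cases}
(1+i)\,g_1(x)q_i(y)S_k(i),&x\in\mathcal X_1,\\
(2-i)\,g_2(x)q_i(y)S_k'(i),&x\in\mathcal X_2,
\end{cases}
\]
with one normalizing constant, and define $f'$ by exchanging $S$ and $S'$.
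The exchange alters the unnormalized mass of $\mathcal Y_i$ by $(1+i)-(2-i)=2i-1$.
The normalizing constants therefore agree, so the $a_k$ agree, while the outcome distributions differ.
Both distributions satisfy Assumption~\ref{as:reg} and \eqref{eq:shape}, and both are nonignorable in every stratum. \qed

\subsection{Proof of Theorem~\ref{thm:stable} and Proposition~\ref{prop:cal}}\label{s:stable}

\emph{Theorem~\ref{thm:stable}.}
Put $\Delta_k=a_k'-a_k$ and $r=c^{-2}\sum_k|\Delta_k|$.
We first extend \eqref{eq:sign} to unequal observed data.
For the first call,
\[
a_1(e^{-z_1'}-e^{-z_1})=a_1/\pi_1'-S_0=t-\Delta_1/\pi_1'.
\]
For $k\ge2$, use $e^{-z_k}=o_{k-1}/o_k$, $1/o_k=1/\pi_k-1$ and $S_{k-1}=a_{k-1}/o_{k-1}=a_k/\pi_k$ to obtain
\begin{align*}
\frac{S_{k-1}}{o_{k-1}'}(e^{-z_k'}-e^{-z_k})
&=\frac{S_{k-1}}{o_k'}-\frac{S_{k-1}'}{o_k}+\frac{\Delta_{k-1}}{o_{k-1}'o_k}\\
&=t-\sum_{j<k}\Delta_j-\frac{\Delta_k}{\pi_k\pi_k'}+\frac{\Delta_{k-1}}{o_{k-1}'o_k}.
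\end{align*}
All propensity scores and odds are at least $c$, so the total coefficient of each $\Delta_j$ is at most $c^{-2}$ in absolute value.
Hence all coordinates of $z-z'$ are positive where $t>r$, and all are negative where $t<-r$.

We claim that for almost every $x$,
\begin{equation}\label{eq:dich}
t(x,\cdot)\le r(x,\cdot)\ \text{ a.e.}\qquad\text{or}\qquad t(x,\cdot)\ge-r(x,\cdot)\ \text{ a.e.}
\end{equation}
For binary $Y$, failure means that $t>r$ at one outcome and $t<-r$ at the other.
By \eqref{eq:z}, $\Gamma(x,1)$ and $\Gamma'(x,1)$ would then be comparable, contrary to (C1).
For linear $\cG$, take $w$ from Corollary~\ref{cor:lin}.
Then $w^\T(z-z')(x,y)$ does not depend on $y$, whereas failure of \eqref{eq:dich} would make it take both signs on sets of positive measure.
This proves the claim.

Since $|t|=2t^+-t=2t^-+t$, either case of \eqref{eq:dich} gives
\[
\int|t(x,y)|\,dy\le|f'(x)-f(x)|+2\int r(x,y)\,dy .
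\]
Integrating over $x$ proves the bound.

For the last assertion, take a binary outcome independent of $X$, with the same $f(X)$ under both distributions, and suppress $X$.
Let $f(y)=1/2$ and $\pi_1=\pi_2=p$.
Let $f'(y)=p/(2p_y)$ and $\pi_1'(y)=\pi_2'(y)=p_y$, where $p_0\ne p_1$ and $1/p_0+1/p_1=2/p$.
Both distributions satisfy SOR.
Moreover, $\Delta_1=0$ and $t(y)=\Delta_2(y)/(pp_y)$.
Letting $p_0$ and $p_1$, and hence $p$, tend to $c$ from above shows that the constant is at least $c^{-2}$.

\medskip\noindent
\emph{Proposition~\ref{prop:cal}.}
Set $0\log0=0$.
The feasible set is compact because $1\in\mathcal H$, and $Q$ is continuous on it.
For positive $u$, with $S_2=u$ and $S_1=u+a_2$, each coordinate satisfies
\[
\frac{\partial Q}{\partial u}=\log\frac{a_1u}{a_2(u+a_2)}=-z_2,\qquad
\frac{\partial^2Q}{\partial u^2}=\frac1u-\frac1{u+a_2}>0 .
\]
Thus $Q$ is strictly convex and has a unique minimizer.
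The minimizer has no zero coordinate, since otherwise the derivative toward a strictly positive feasible point would be $-\infty$.
The Lagrange condition for the linear constraints \eqref{eq:cal} then gives $z_2(x,y)=h(x)$ for some $h\in\mathcal H$.
By \eqref{eq:z}, this means $\Gamma_1=\Gamma_2$ and $D=h$.
Uniqueness within the model follows from Theorem~\ref{thm:main} and the last claim of Corollary~\ref{cor:tab}. \qed

\end{document}
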